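\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\C}{\mathbb C}
\newcommand{\lam}{\lambda}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\re}{Re}

\title{Structure-preserving deflation of zero and infinite eigenvalues of damped mass-spring systems:\\ least size and least damping rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P(\lam)=\lam^2M+\lam D+K$ be regular, with Hermitian positive semidefinite coefficients. For $M>0$, Alam, Mehrmann and Truhar deflate the eigenvalue $0$ by a Hermitian pencil and, under an additional rank condition, by a quadratic polynomial of the same kind as $P$. We allow $M$ and $K$ to be singular together, and we determine exactly how far quadratic deflation can go. For every feasible bound on the damping rank we find the least size of a system of this kind that has the Jordan blocks of $P$ at all finite nonzero eigenvalues. Both $0$ and $\infty$ can be removed completely if and only if the number of remaining eigenvalues is even and no eigenvalue carries more than half of the remaining real Jordan blocks of odd size. A damping matrix of rank at most $\lfloor\frac32\rank D\rfloor$ then suffices, and this bound is sharp. We also find the least size and damping rank when the sign characteristic has to be kept. The proofs rest on a characterization of all Jordan structures, sign characteristics and damping ranks that occur in this class.
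\end{abstract}

\section{Introduction}\label{sec:intro}

The free motion $M\ddot x+D\dot x+Kx=0$ of a damped mass-spring system leads to the eigenvalue problem $P(\lam)v=0$ for
\begin{equation}\label{eq:P}
P(\lam):=\lam^2M+\lam D+K,\qquad M,D,K\in\C^{n\times n},\quad M,D,K\ge0;
\end{equation}
see \cite{TM01,Ves11}. We call a regular polynomial of the form \eqref{eq:P} a \emph{damped system} of size $n$. Regularity is equivalent to $P(1)>0$, because a null vector of $P(1)$ is annihilated by all three coefficients. The \emph{damping rank}, $\rank D$, is the number of independent dampers. Rigid body motions make $K$ singular and massless nodes make $M$ singular. One would like to remove the resulting eigenvalues $0$ and $\infty$ without losing the structure of the problem.

Our starting point is the deflation theorem of Alam, Mehrmann and Truhar \cite[Theorem~11]{AMT}. Suppose that $M>0$, $\rank K=r$ and $\rank[D\ \ K]=n-k$. They show that $P$ has $n+r-k$ nonzero eigenvalues and that these are the eigenvalues of an explicit Hermitian pencil of that size. Their construction also gives a damped system of size $n-k$, which has no zero eigenvalue if $n=k+r$. The case in which both $M$ and $K$ are singular is excluded \cite[Remark~18]{AMT}. Moreover, for $n>k+r$ the fully deflated problem is a pencil and no longer a mass-spring system. This loss can often be avoided.

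\begin{example}\label{ex:intro}
Let $M=I_3$, $D=\diag(1,2,3)$, and let every entry of $K$ be $1$. Then $r=1$ and $k=0$, so the quadratic polynomial of \cite{AMT} still has size $3$ and a double zero eigenvalue. We have $\det P(\lam)=\lam^2p(\lam)$, where $p(\lam)=\lam^4+6\lam^3+14\lam^2+18\lam+11$ has four simple zeros. The damped system
\[
\wh P(\lam)=\lam^2\begin{bmatrix}2&0\\0&11\end{bmatrix}+\lam\begin{bmatrix}12&0\\0&0\end{bmatrix}+\begin{bmatrix}22&-22\\-22&33\end{bmatrix}
\]
has determinant $22\,p(\lam)$. It carries exactly the nonzero eigenvalues of $P$, and it needs only one damper.
\end{example}

In Section~\ref{sec:pencil} we extend the pencil of \cite{AMT} to all damped systems, deflating $0$ and $\infty$ at once. Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:quad}. It gives the least size of a damped system that retains the Jordan blocks of $P$ at all finite nonzero eigenvalues, as an explicit function of the permitted damping rank. In particular, it replaces the condition $n=k+r$ by a necessary and sufficient one. It also gives the least size and damping rank when the sign characteristic is retained. In that stricter sense, and for $M>0$, the condition $n=k+r$ turns out to be necessary. The main tool is Theorem~\ref{thm:inverse} in Section~\ref{sec:inverse}, which solves the inverse eigenvalue problem for \eqref{eq:P} with prescribed Jordan blocks, signs and damping rank. The quadratic deflations are constructed in exact arithmetic, in general from spectral data, and we make no claim about their floating point stability.

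We briefly describe the closest earlier work. Trimmed linearizations were introduced in \cite{BMX08}. The location of the spectrum of \eqref{eq:P} and the sizes of its Jordan blocks on the imaginary axis and at $\infty$ are known from \cite{MMW18,MMW21}. Hermitian linearizations of arbitrary Hermitian matrix polynomials are constructed in \cite{DQV22}. In view of these papers, Section~\ref{sec:pencil} is an elementary extension of \cite{AMT}. Tisseur, Garvey and Munro \cite{TGM11} deflate pairs of known eigenvalues from a quadratic polynomial with nonsingular leading coefficient, without imposing semidefiniteness on the coefficients.

For the inverse problem, restrictions on the signs go back to Gohberg, Lancaster and Rodman \cite{GLR82}. Lancaster and Zaballa \cite{LZ14} study the semisimple case with $M,K>0$. Dorschky, Reis and Voigt \cite{DRV21} show, in a semisimple setting, that an ordering condition on the real zeros decides whether a reduced model has a second order realization with $M,K>0$; the damping matrix obtained there may be indefinite. For damping of rank one the inverse problem was solved by Veseli\'c \cite{Ves88}, and chains damped at one end are recovered by continued fractions in \cite{BP08}. We use such chains as building blocks. The new step is to show that the spectral data of every damped system can be distributed over at most $\rank D$ of them, apart from undamped scalar blocks.

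We write $\cN(X)$ for the nullspace of $X$, and $\imath_+(A)$, $\imath_-(A)$ for the numbers of positive and negative eigenvalues of a Hermitian matrix $A$. The sizes of the \emph{Jordan blocks} at an eigenvalue are its partial multiplicities. The blocks of $P$ at $\infty$ are those of $\rev P(\lam):=\lam^2K+\lam D+M$ at $0$. The sizes of all blocks of $P$ add up to $2n$, and nonreal blocks occur in conjugate pairs. A \emph{Hurwitz polynomial} is a monic real polynomial all of whose zeros have negative real part. The constant $1$ is allowed, and so are empty matrices.

We use the following description of the sign characteristic \cite{GLR82,MNTX16}. Let $A(t)$ be Hermitian and analytic for real $t$ near $a$, with $\det A\not\equiv0$. By Rellich's theorem the eigenvalues of $A(t)$ can be chosen analytic in $t$. Those that vanish at $a$ have the form
\begin{equation}\label{eq:rellich}
\epsilon\,c\,(t-a)^j\bigl(1+O(t-a)\bigr),\qquad c>0,\quad\epsilon=\pm1,\quad j\ge1 .
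\end{equation}
The exponents $j$ are the sizes of the Jordan blocks of $A$ at $a$, and $\epsilon$ is the \emph{sign} of the block. The pairs $(j,\epsilon)$ do not change if $A(t)$ is replaced by $R(t)^*A(t)R(t)$, with $R$ analytic and $R(a)$ nonsingular.

\begin{definition}\label{def:defl}
A \emph{quadratic deflation} of a damped system $P$ is a damped system $\wh P(\lam)=\lam^2\wh M+\lam\wh D+\wh K$ that has the same Jordan blocks as $P$ at every $\mu\in\C\setminus\{0\}$. It is \emph{sign-preserving} if the blocks at negative real eigenvalues also have the same signs. It is \emph{complete} if $\wh M>0$ and $\wh K>0$, that is, if neither $0$ nor $\infty$ is an eigenvalue of $\wh P$.
\end{definition}

\section{Deflation by a Hermitian pencil}\label{sec:pencil}

We first separate the modes on which the damping does not act. Put $E:=P(1)>0$ and
\[
V_0:=\cN(D)\cap\cN(K),\quad V_\infty:=\cN(D)\cap\cN(M),\quad V_\omega:=\cN(D)\cap\cN(K-\omega^2M)
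\]
for $0<\omega<\infty$. Denote the dimensions of these subspaces by $k_0$, $k_\infty$, $k_\omega$, and set
\[
s_0:=n-\rank K-k_0,\qquad s_\infty:=n-\rank M-k_\infty,\qquad u:=\sum_{0<\omega<\infty}k_\omega .
\]
The next lemma is essentially known, see \cite{AMT,MMW21,Ves11}. We include its short proof.

\begin{lemma}\label{lem:split}
Let $P$ be a damped system of size $n$.
\begin{itemize}
\item[(a)] The subspaces $V_0,V_\infty,V_\omega$ are mutually $E$-orthogonal. Select some of them, and let the columns of $X_1$ be a basis of the $E$-orthogonal complement of their sum. Then $P$ is congruent to the direct sum of $P_1:=X_1^*PX_1$ and the corresponding blocks $\lam^2I_{k_0}$, $I_{k_\infty}$, $(\lam^2+\omega^2)I_{k_\omega}$. For $P_1$ the selected subspaces are trivial.
\item[(b)] $P$ has no eigenvalue with positive real part. Its blocks at $\pm i\omega$, $\omega>0$, have size one, and there are $k_\omega$ of them at each of the two points. At $0$ it has $s_0$ blocks of size one, $k_0$ blocks of size two, and no others. The same holds at $\infty$ with $s_\infty$ and $k_\infty$.
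\item[(c)] $\rank D\le n-k_0-k_\infty-u$.
\end{itemize}
\end{lemma}

\begin{proof}
For $x$ in $V_0$, $V_\infty$ or $V_\omega$ we have $P(\lam)x=\phi(\lam)Ex$, where $\phi$ is $\lam^2$, $1$ or $(\lam^2+\omega^2)/(1+\omega^2)$, respectively. These functions are distinct and $P(t)$ is Hermitian for real $t$, so the subspaces are $E$-orthogonal. The same identity gives $y^*P(\lam)x=0$ whenever $y^*Ex=0$. Suitably scaled $E$-orthogonal bases now yield the direct sum. The scalar blocks account for the full dimension of each selected subspace. This proves (a), and (c) follows by selecting all the subspaces.

If $\re\mu>0$ and $x\ne0$, then
\[
\re\bigl(x^*P(\mu)x/\mu\bigr)=(\re\mu)\,x^*Mx+x^*Dx+\re(1/\mu)\,x^*Kx>0,
\]
so $\mu$ is not an eigenvalue. The imaginary part of $x^*P(\pm i\omega)x$ is $\pm\omega\,x^*Dx$, whence $\cN(P(\pm i\omega))=V_\omega$. By (a), the blocks at $\pm i\omega$ are those of $(\lam^2+\omega^2)I_{k_\omega}$.

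Next select $V_0$ and write $P_1=\lam^2M_1+\lam D_1+K_1$. A Jordan chain of $P_1$ of length two at $0$ would satisfy $K_1x=0$ and $D_1x+K_1y=0$ with $x\neq0$. Then $x^*D_1x=0$, so $x\in\cN(D_1)\cap\cN(K_1)=\{0\}$, a contradiction. Thus $P_1$ has $\dim\cN(K_1)=s_0$ blocks at $0$, all of size one. For $\infty$, apply this argument to $\rev P$.
\end{proof}

Now select $V_0$ and $V_\infty$, and choose the basis $X_1$ so that the coefficients of $P_1$ are
\[
M_1=\begin{bmatrix}M_{11}&0\\0&0\end{bmatrix},\qquad
D_1=\begin{bmatrix}D_{11}&D_{12}\\D_{21}&D_{22}\end{bmatrix},\qquad
K_1=GG^*,\quad G=\begin{bmatrix}G_1\\G_2\end{bmatrix},
\]
with $M_{11}>0$ and $G$ of full column rank. Since $\cN(D_1)\cap\cN(M_1)=\{0\}$, we have $D_{22}>0$. Define
\begin{equation}\label{eq:H}
H(\lam):=\lam\begin{bmatrix}M_{11}&0\\0&-I\end{bmatrix}+
\begin{bmatrix}D_{11}-D_{12}D_{22}^{-1}D_{21}&G_1-D_{12}D_{22}^{-1}G_2\\
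G_1^*-G_2^*D_{22}^{-1}D_{21}&-G_2^*D_{22}^{-1}G_2\end{bmatrix}.
\end{equation}

\begin{theorem}\label{thm:pencil}
Let $P$ be a damped system of size $n$, where $M$ and $K$ may both be singular.
\begin{itemize}
\item[(a)] Counting multiplicity, the number of finite nonzero eigenvalues of $P$ is
\begin{equation}\label{eq:N}
N:=\rank M+\rank K-k_0-k_\infty=2(n-k_0-k_\infty)-s_0-s_\infty .
\end{equation}
\item[(b)] The Hermitian pencil \eqref{eq:H} has size $N$, and both its coefficients are nonsingular. It has the same Jordan blocks as $P$ at every $\mu\in\C\setminus\{0\}$. At negative real eigenvalues its signs are opposite to those of $P$.
\item[(c)] The pencil $\diag(I,-I)H(\lam)$ is dissipative Hamiltonian: its leading coefficient is positive definite and its constant coefficient has positive semidefinite Hermitian part.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:split}(b). By Lemma~\ref{lem:split}(a), $M_{11}$ has size $\rank M-k_0$ and $G$ has $\rank K-k_\infty$ columns, so $H$ has size $N$. As in \cite{AMT}, consider for $\lam\ne0$ the factorization
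\[
S(\lam):=\begin{bmatrix}\lam M_1+D_1&G\\G^*&-\lam I\end{bmatrix}
=\begin{bmatrix}I&-G/\lam\\0&I\end{bmatrix}
\begin{bmatrix}P_1(\lam)/\lam&0\\0&-\lam I\end{bmatrix}
\begin{bmatrix}I&0\\-G^*/\lam&I\end{bmatrix}.
\]
It shows that $S$ and $P_1$ have the same blocks at each $\mu\in\C\setminus\{0\}$, with opposite signs if $\mu<0$. The block row and column of $S$ that contain $D_{22}$ do not depend on $\lam$. Elimination with the pivot $D_{22}$ is therefore a constant congruence, and it transforms $S$ into $\diag(H,D_{22})$. Hence $H$ has the stated blocks and signs. Their sizes add up to $N$, so $H$ has no eigenvalue at $0$ or $\infty$. This proves (b).

In (c) the leading coefficient is $\diag(M_{11},I)$. The Hermitian part of the constant coefficient is $\diag(D_{11}-D_{12}D_{22}^{-1}D_{21},\,G_2^*D_{22}^{-1}G_2)\ge0$.
\end{proof}

\begin{remark}
Only nullspace computations and Schur complements enter \eqref{eq:H}. If $M>0$, then $D_{22}$ is empty, and $P_1$ and $H$ are congruent to the quadratic polynomial and the pencil of \cite[Theorem~11]{AMT}.
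\end{remark}

\section{Spectra of damped systems with prescribed damping rank}\label{sec:inverse}

To decide which eigenvalues can be removed from a damped system, we need to know which spectral data are possible. A \emph{spectral list} $\cL$ is a finite multiset of Jordan blocks at points of $\C\cup\{\infty\}$, in which every block at a negative real point carries a sign. Each damped system has a spectral list.

For a list $\cL$, let $g(\mu)$ be the number of blocks at $\mu$. For $a<0$, let $g_\pm(a)$ be the number of blocks at $a$ with sign $\pm1$, and let $\sigma(a)$ be the sum of the signs of the blocks of odd size at $a$. In agreement with Lemma~\ref{lem:split}, $s_0,k_0$ and $s_\infty,k_\infty$ denote the numbers of blocks of sizes one and two at $0$ and at $\infty$, and $u:=\sum_{\omega>0}g(i\omega)$. Finally, put
\begin{equation}\label{eq:nu}
\nu(t):=s_0+\sum_{t<a<0}\sigma(a)-g_-(t)\qquad(t<0),
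\end{equation}
\[
g_{\max}:=\max_{\re\mu<0}g(\mu),\qquad
m_{\min}:=\max\Bigl\{g_{\max},\ \max_{t<0}\bigl(\nu(t)+g(t)\bigr)\Bigr\}.
\]

\begin{definition}\label{def:adm}
A spectral list is \emph{admissible} for the size $n$ if the following conditions hold.
\begin{itemize}
\item[(i)] The block sizes add up to $2n$, and the nonreal blocks occur in conjugate pairs. No block lies in the open right half plane. Blocks at nonzero points of the imaginary axis have size one, and blocks at $0$ and $\infty$ have size at most two.
\item[(ii)] $\nu(t)\ge0$ for all $t<0$, and $\nu(t)=s_\infty$ for all sufficiently negative $t$.
\end{itemize}
\end{definition}

For semisimple lists without blocks at $0$ and $\infty$, condition (ii) is the ordering condition that appears in \cite{DRV21,LZ14}.

\begin{lemma}\label{lem:nec}
The spectral list of a damped system $P$ of size $n$ is admissible for the size $n$. Moreover, $\nu(t)=\imath_-(P(t))$ for all $t<0$, and $m_{\min}\le\rank D$.
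\end{lemma}

\begin{proof}
Condition (i) follows from Lemma~\ref{lem:split}. Since $P(t)>0$ for $t>0$, we have $P(0)\geq0$, and all signs in \eqref{eq:rellich} at $a=0$ are $+1$. The eigenvalues of $P(t)$ that are negative just to the left of $0$ are therefore those that vanish to odd order at $0$. Thus $\imath_-(P(t))=s_0$ for $t<0$ near $0$. The same argument for $\rev P$ gives $\imath_-(P(t))=s_\infty$ near $-\infty$.

Let $a<0$. By \eqref{eq:rellich}, $\imath_-(P(t))=\imath_-(P(a))+g_-(a)$ just to the right of $a$, and $\imath_-(P(t))$ changes by $\sigma(a)$ when $t$ passes $a$ from right to left. Hence $\imath_-(P(t))=\nu(t)$ for all $t<0$, and (ii) follows.

Let $0\ne x\in\cN(D)$. Then $x^*P(\mu)x=\mu^2x^*Mx+x^*Kx$, where $x^*Mx$ and $x^*Kx$ are nonnegative and not both zero. For $t<0$ the matrix $P(t)$ is thus positive definite on $\cN(D)$, so that
\[
\nu(t)+g(t)=n-\imath_+(P(t))\le\rank D .
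\]
For $\re\mu<0$ we get $x^*P(\mu)x\ne0$. So $\cN(P(\mu))\cap\cN(D)=\{0\}$, and $g(\mu)\le\rank D$.
\end{proof}

For the converse we first treat one scalar polynomial. By a \emph{chain} of size $n$ we mean a real damped system in which $D$ is diagonal and
\[
M=\diag(\alpha_1,\dots,\alpha_n),\qquad
x^*Kx=\sum_{i=1}^{n-1}\kappa_i|x_i-x_{i+1}|^2+\kappa_n|x_n|^2 ,
\]
with all $\alpha_i,\kappa_i\ge0$. We need Routh's theorem in the following form \cite{Gan59,Wal45}. Let $p$ be a Hurwitz polynomial of degree $d\ge1$. Write $p=p_++p_-$, where $p_+$ collects the terms whose degree has the parity of $d$. Then
\begin{equation}\label{eq:routh}
\frac{p_+(\lam)}{p_-(\lam)}=c_1\lam+\cfrac1{c_2\lam+\cfrac1{\ddots+\cfrac1{c_d\lam}}}\,,\qquad c_1,\dots,c_d>0 .
\end{equation}
The $c_i$ are produced by the Euclidean algorithm. They are rational functions of the coefficients of $p$, and they are smooth on the open set of Hurwitz polynomials of degree $d$. The polynomials $p_+$ and $p_-$ are coprime, because a common zero $\mu$ would give $p(\mu)=p(-\mu)=0$.

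The case $\rho=1$ of the next lemma is the classical construction of a string damped at one end, cf.\ \cite{BP08,Ves88}. The idea of switching on small additional damping along such a chain, while keeping prescribed data fixed, is used in a different setting in \cite{Pse26}.

\begin{lemma}\label{lem:chain}
Let $p$ be a Hurwitz polynomial of degree $d$, let $z\in\{0,1\}$, and put
\[
q(\lam):=\lam^zp(\lam),\qquad w:=(d+z)\bmod2,\qquad n:=(d+z+w)/2 .
\]
For every integer $\rho$ with $1\le\rho\le n$ there is a chain $C$ of size $n$ and damping rank $\rho$ whose spectral list is as follows. It has $z$ blocks at $0$ and $w$ blocks at $\infty$, all of size one. At each zero $\mu$ of $p$ it has one block, whose size is the multiplicity of $\mu$. If $\mu<0$, the sign of this block is the sign of $q$ immediately to the right of $\mu$.
\end{lemma}

\begin{proof}
Consider the sequence $(\alpha_1,1/\kappa_1,\dots,\alpha_n,1/\kappa_n)$. If $z=1$, omit its last entry and put $\kappa_n:=0$. The sequence then has length $2n-z=d+w$. Set it equal to
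\begin{equation}\label{eq:params}
(c_1,\dots,c_d)\quad\text{if }w=0,\qquad\qquad(0,c_1,\dots,c_d)\quad\text{if }w=1 .
\end{equation}
Let $C_p$ be the resulting chain with $D=\diag(1,0,\dots,0)$. A prime will indicate deletion of the first row and column. Then $C_p'(\lam)=\lam^2M'+K'$ with $M',K'>0$, and it follows that $C_p(1)>0$. Also, $K$ is singular if $z=1$, and $M$ is singular if $w=1$.

We claim that $\det C_p=cq$ with $c>0$. If $d=0$, then $z=w=n=1$ and $C_p(\lam)=\lam$. Let $d\geq1$. Successive elimination of $x_n,\dots,x_2$ from $C_p(\lam)/\lam$ leaves the Schur complement $1+y_1$, where
\[
y_n=\lam\alpha_n+\frac{\kappa_n}{\lam},\qquad y_i=\lam\alpha_i+\frac1{\lam/\kappa_i+1/y_{i+1}}\quad(i<n).
\]
By \eqref{eq:routh} and \eqref{eq:params}, $1+y_1$ equals $p/p_-$ if $w=0$ and $p/p_+$ if $w=1$. Since $\det C_p=\lam(1+y_1)\det C_p'$ and $p$ is coprime to $p_\pm$, the polynomial $p$ divides $\det C_p$. So does $\lam^z$, and $\deg\det C_p\le2n-w=\deg q$. Together with $C_p(1)>0$ this proves the claim.

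If $\rho=1$, put $C:=C_p$. If $\rho>1$, consider
\[
C_{f,\tau}(\lam):=C_f(\lam)+\tau\lam\diag(0,I_{\rho-1},0_{n-\rho})
\]
for real $\tau$ and Hurwitz polynomials $f$ of degree $d$, with the same $z$ and $w$. As before, $\lam^{-z}\det C_{f,\tau}$ is a real polynomial of degree at most $d$. For $(f,\tau)$ near $(p,0)$ its coefficient of $\lam^d$ is positive. Dividing by this coefficient gives a monic polynomial $\Phi(f,\tau)$ that depends smoothly on $(f,\tau)$ and satisfies $\Phi(f,0)=f$. By the implicit function theorem there is a continuous curve $f(\tau)$ with $f(0)=p$ and $\Phi(f(\tau),\tau)=p$. Put $C:=C_{f(\tau),\tau}$ for a small $\tau>0$. This is a chain of damping rank $\rho$, and $\det C$ is a positive multiple of $q$.

In both cases the algebraic multiplicities of $0$ and $\infty$ are $z$ and $2n-\deg q=w$. At each of the finitely many zeros $\mu$ of $p$, the matrix $C_p'(\mu)$ is nonsingular, and it is positive definite if $\mu$ is real. For small $\tau$ the same is true of $C'(\mu)$. Hence $C(\mu)$ has nullity one, and there is a single block at $\mu$. If $\mu<0$, then by interlacing $n-1$ eigenvalues of $C(t)$ are positive for $t$ near $\mu$. The remaining one has the sign of $\det C(t)$, which is the sign of $q(t)$.
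\end{proof}

The next lemma distributes an admissible list over scalar polynomials.

\begin{lemma}\label{lem:strands}
Let $\cL$ be an admissible list and let $m\ge m_{\min}$ be an integer. There are Hurwitz polynomials $p_1,\dots,p_m$ and numbers $z_1,\dots,z_m\in\{0,1\}$ such that, with $q_i:=\lam^{z_i}p_i$ and $w_i:=\deg q_i\bmod2$, the following hold.
\begin{itemize}
\item[(a)] The blocks of $\cL$ in the open left half plane correspond bijectively to the pairs $(i,\mu)$ with $p_i(\mu)=0$. The block of $(i,\mu)$ lies at $\mu$, and its size is the multiplicity of $\mu$ in $p_i$. If $\mu<0$, its sign is the sign of $q_i$ immediately to the right of $\mu$.
\item[(b)] $z_1+\dots+z_m=s_0$ and $w_1+\dots+w_m=s_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\nu(t)=s_0$ near $0$, we have $s_0\le m$. Start with $q_i=\lam$ for $i\le s_0$ and $q_i=1$ for $i>s_0$. We treat the negative real points $a$ that carry blocks in decreasing order, and maintain the following property. When $a$ is reached, the current polynomials have no zeros in $(-\infty,a]$, and the number of them that are negative there is
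\[
s_0+\sum_{a<a'<0}\sigma(a')=\nu(a)+g_-(a).
\]
This holds at the first point. Since $\nu(a)\ge0$, at least $g_-(a)$ polynomials are negative at $a$. Since $\nu(a)+g(a)\le m$, at least $g_+(a)$ are positive at $a$. We can therefore assign the blocks at $a$ to distinct polynomials in such a way that each block has the sign of its polynomial at $a$. If a block of size $j$ is assigned to $q_i$, multiply $q_i$ by $(\lam-a)^j$. This does not change any sign to the right of $a$. To the left of $a$ it changes the number of negative polynomials by $\sigma(a)$, so the property is maintained.

Next, for each $\mu$ with negative real part and positive imaginary part, assign the $g(\mu)\le m$ blocks at $\mu$ to distinct polynomials. For a block of size $j$, multiply by $(\lam-\mu)^j(\lam-\bar\mu)^j$, which is positive on the real line. Now (a) and the first identity in (b) hold. By Definition~\ref{def:adm}(ii), exactly $s_\infty$ of the monic polynomials $q_i$ are negative near $-\infty$. These are the ones of odd degree.
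\end{proof}

\begin{theorem}\label{thm:inverse}
A spectral list $\cL$ is the list of a damped system of size $n$ if and only if it is admissible for the size $n$. In that case the damping ranks of the systems with list $\cL$ are exactly the integers $m$ with
\[
m_{\min}\le m\le n-k_0-k_\infty-u .
\]
Each of these ranks is attained by a direct sum of $m_{\min}$ chains and of scalar polynomials of the forms $\lam^2$, $1$ and $\lam^2+\omega^2$. For $m=m_{\min}$ every chain has a single damper, which acts at its first node.
\end{theorem}

\begin{proof}
Necessity and the two bounds are given by Lemmas~\ref{lem:nec} and~\ref{lem:split}(c). Let $\cL$ be admissible, and apply Lemma~\ref{lem:strands} with $m=m_{\min}$. The numbers $n_i:=(\deg q_i+w_i)/2$ satisfy
\[
2\sum_in_i=\sum_i\deg p_i+s_0+s_\infty=2(n-k_0-k_\infty-u).
\]
Let $m'\le m_{\min}$ be the number of indices with $n_i\ge1$. For each of them choose $\rho_i$ with $1\le\rho_i\le n_i$, and take the chain of Lemma~\ref{lem:chain} for $q_i$ with damping rank $\rho_i$. Form the direct sum of these chains, $\lam^2I_{k_0}$, $I_{k_\infty}$, and the blocks $(\lam^2+\omega^2)I_{g(i\omega)}$ for $\omega>0$. It has size $n$ and list $\cL$. Its damping rank $\sum_i\rho_i$ can be any integer from $m'$ to $n-k_0-k_\infty-u$. Finally, Lemma~\ref{lem:nec} applied to the system with all $\rho_i=1$ shows that $m'=m_{\min}$.
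\end{proof}

In particular, every damped system, real or complex, has the same Jordan blocks and signs as a direct sum of at most $\rank D$ real chains with one damper each and of undamped scalar systems.

\section{Deflation by a quadratic polynomial}\label{sec:quad}

In Lemma~\ref{lem:chain}, a Hurwitz polynomial of odd degree forces one eigenvalue at $0$ or $\infty$, while one of even degree forces none. If signs may change, we should therefore distribute the blocks so that as few degrees as possible are odd. The next lemma solves this problem. Its lower bound comes from the inequalities that define the parity polytope \cite{Jer75}.

\begin{lemma}\label{lem:parity}
Let $\rho\ge b_1\ge\dots\ge b_\ell\ge0$ be integers and $b:=b_1+\dots+b_\ell$. Among all $\rho\times\ell$ matrices with entries in $\{0,1\}$ and column sums $b_1,\dots,b_\ell$, the least number of rows with odd sum is
\begin{equation}\label{eq:e}
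e(\rho):=\max\Bigl\{b\bmod2,\ \max_{\substack{1\le h\le\ell\\ h\ \mathrm{odd}}}\bigl(2(b_1+\dots+b_h)-b-(h-1)\rho\bigr)\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Call a row odd or even according to its sum. The number of odd rows is congruent to $b$ modulo $2$. For a set $I\subset\{1,\dots,\ell\}$ of odd cardinality, let $\chi_I$ be its indicator vector and let $\mathrm{dist}$ denote the Hamming distance. Summing over the rows $x$ of the matrix gives
\[
\Delta_I:=\sum_{j\in I}b_j-\sum_{j\notin I}b_j-(|I|-1)\rho=\sum_x\bigl(1-\mathrm{dist}(x,\chi_I)\bigr).
\]
A term on the right is positive only if $x$ is the odd row $\chi_I$, and then it equals $1$. So there are at least $\Delta_I$ odd rows. Among the sets with $|I|=h$, the set $\{1,\dots,h\}$ maximizes $\Delta_I$. This proves the lower bound.

Now take a minimizing matrix, with $e$ odd rows. If $e\le1$, then $e=b\bmod2$. Let $e\ge2$. In any minimizing matrix all odd rows are equal. Otherwise we could exchange the entries of two odd rows in a column where they differ, which keeps the column sums and makes both rows even. Let $\chi_I$ be the common odd row.

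An even row $y$ has odd distance from $\chi_I$. Suppose this distance is at least $3$, and exchange the entries of $y$ and one odd row in a column where they differ. The new matrix again has $e$ odd rows. One of them is the modified $y$, which differs from $\chi_I$, and another is still $\chi_I$. This is impossible. Hence all even rows have distance $1$ from $\chi_I$, and $e=\Delta_I\le e(\rho)$.
\end{proof}

Let $P$ be a damped system, with $N$ as in \eqref{eq:N}. Recall that $g_{\max}\le\rank D$ is the largest geometric multiplicity of an eigenvalue in the open left half plane. Let $a_1,\dots,a_\ell$ be the distinct negative real eigenvalues, and let $b_j$ be the number of Jordan blocks of odd size at $a_j$. We number them so that $b_1\ge\dots\ge b_\ell$, and put $b_1:=0$ if $\ell=0$. Since nonreal blocks occur in pairs, $b:=b_1+\dots+b_\ell$ has the parity of $N$. For $\rho\ge g_{\max}$ define $e(\rho)$ by \eqref{eq:e}, and set
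\[
e_*:=\max\{N\bmod2,\ 2b_1-b\},\quad
\delta:=\min_{t<0}\imath_-(P(t)),\quad
\gamma:=\max_{t<0}\bigl(n-\imath_+(P(t))\bigr).
\]

\begin{theorem}\label{thm:main}
Let $P(\lam)=\lam^2M+\lam D+K$ be regular of size $n$, with $M,D,K\ge0$.
\begin{itemize}
\item[(a)] Every quadratic deflation of $P$ has damping rank at least $g_{\max}$. For each integer $\rho\ge g_{\max}$, the least size of a quadratic deflation with $\rank\wh D\le\rho$ is
\[
\tfrac12\bigl(N+e(\rho)\bigr).
\]
It is attained with $\wh M>0$, and it is also attained with $\wh K>0$.
\item[(b)] The least size of any quadratic deflation is $\frac12(N+e_*)$, and it is attained with
\[
\rank\wh D\le\lfloor\tfrac32g_{\max}\rfloor\le\lfloor\tfrac32\rank D\rfloor .
\]
A complete quadratic deflation exists if and only if $N$ is even and $2b_1\le b$.
\item[(c)] Among the sign-preserving quadratic deflations, the least size and the least damping rank are
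\[
n-k_0-k_\infty-\delta\qquad\text{and}\qquad\max\{g_{\max},\gamma-\delta\}\le\rank D,
\]
and one system attains both. A complete sign-preserving deflation exists if and only if $s_0=s_\infty=\delta$.
\item[(d)] If $P$ has no nonzero eigenvalue on the imaginary axis, then the least sizes in (b) and (c) are also attained with $\wh D>0$.
\end{itemize}
In all cases the optimal system can be chosen real, with $\wh M,\wh D$ diagonal and $\wh K$ tridiagonal.
\end{theorem}

\begin{proof}
Hats denote the data of a quadratic deflation $\wh P$ of size $\wh n$. Counting its eigenvalues gives
\begin{equation}\label{eq:count}
2\wh n=N+\wh s_0+\wh s_\infty+2\wh k_0+2\wh k_\infty .
\end{equation}
In particular, $\wh P$ is complete if and only if $2\wh n=N$.

(a) Lemma~\ref{lem:nec} gives $\rank\wh D\ge g_{\max}$. Suppose that $\rank\wh D\le\rho$. By Lemma~\ref{lem:nec} we may apply Lemma~\ref{lem:strands} to the list of $\wh P$ with $m=\rho$. Put $B_{ij}:=1$ if $a_j$ is a zero of $p_i$ of odd multiplicity, and $B_{ij}:=0$ otherwise. The matrix $B$ has column sums $b_j$. Its $i$th row is odd exactly when $\deg p_i$ is odd, and then $z_i+w_i=1$. Lemma~\ref{lem:parity} gives $\wh s_0+\wh s_\infty\ge e(\rho)$, and \eqref{eq:count} gives $2\wh n\ge N+e(\rho)$.

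Conversely, take a $\rho\times\ell$ zero-one matrix $B$ with column sums $b_j$ and exactly $e(\rho)$ odd rows. Assign the blocks of odd size at $a_j$ bijectively to the rows with $B_{ij}=1$. Assign the blocks of even size at $a_j$ to distinct rows with $B_{ij}=0$, which is possible because $g(a_j)\le\rho$. Assign the blocks at each nonreal $\mu$ with $\re\mu<0$ to distinct rows, keeping conjugate blocks together. Let $p_i$ be the product of the elementary divisors assigned to row $i$. These are Hurwitz polynomials, and exactly $e(\rho)$ of them have odd degree.

For each $p_i\ne1$ take the chain of Lemma~\ref{lem:chain} with one damper and $z=\deg p_i\bmod2$, so that $w=0$. Add a scalar block $\lam^2+\omega^2$ for each of the $u$ pairs $\pm i\omega$. The direct sum is a quadratic deflation of size $\frac12(N+e(\rho))$, with damping rank at most $\rho$ and $\wh M>0$. Taking $z=0$ for all chains gives one of the same size with $\wh K>0$.

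(b) The term $h=1$ in \eqref{eq:e} shows that $e(\rho)\ge e_*$ for all $\rho\ge g_{\max}$. Let $\rho=\lfloor\frac32g_{\max}\rfloor$. If there is a term with $h=2j+1\ge3$, then $g_{\max}\ge1$ and $2\rho\ge3g_{\max}-1$. Hence
\[
2(b_1+\dots+b_h)-b-2j\rho\le(2j+1)g_{\max}-j(3g_{\max}-1)=g_{\max}-j(g_{\max}-1)\le1 .
\]
The left side has the parity of $b$, so it is at most $b\bmod2$. Thus $e(\rho)=e_*$, and (b) follows from (a).

(c) Let $\wh P$ be sign-preserving and put $c:=s_0-\wh s_0$. By \eqref{eq:nu} we have $\wh\nu=\nu-c$. Lemma~\ref{lem:nec} then gives
\[
c\le\delta,\qquad\wh s_\infty=s_\infty-c,\qquad\rank\wh D\ge\max\{g_{\max},\gamma-c\}\ge\max\{g_{\max},\gamma-\delta\}.
\]
By \eqref{eq:count} and \eqref{eq:N},
\[
2\wh n\ge N+s_0+s_\infty-2c\ge2(n-k_0-k_\infty-\delta).
\]
Conversely, $\delta\le\min\{s_0,s_\infty\}$, because $\nu$ takes the values $s_0$ and $s_\infty$. Form the list that consists of the finite nonzero blocks of $P$ with their signs, $s_0-\delta$ blocks of size one at $0$, and $s_\infty-\delta$ blocks of size one at $\infty$. Its function \eqref{eq:nu} is $\nu-\delta\geq0$. So it is admissible for the size $n-k_0-k_\infty-\delta$, and its number $m_{\min}$ is $\max\{g_{\max},\gamma-\delta\}$. Theorem~\ref{thm:inverse} provides the required system. The bound by $\rank D$ follows from Lemma~\ref{lem:nec}. The least size equals $N/2$ exactly when $s_0+s_\infty=2\delta$, that is, when $s_0=s_\infty=\delta$.

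(d) The systems constructed above have $\wh k_0=\wh k_\infty=0$. If also $u=0$, then by Theorem~\ref{thm:inverse} their lists are realized with damping rank $\wh n$.

All the systems used are direct sums of chains and real scalar blocks, which proves the last assertion.
\end{proof}

We now compare this with \cite[Theorem~11]{AMT}.

\begin{corollary}\label{cor:compare}
Let $P$ be a damped system of size $n$.
\begin{itemize}
\item[(a)] Suppose that every negative real eigenvalue of $P$ has geometric multiplicity one. Then $P$ has a quadratic deflation of size $\lceil N/2\rceil$ with $\wh M>0$ and $\rank\wh D=g_{\max}\le\rank D$. It is complete if $N$ is even, and it has one simple zero eigenvalue if $N$ is odd.
\item[(b)] Suppose that $M>0$, $\rank K=r$ and $\rank[D\ \ K]=n-k$. Then the least size of a sign-preserving quadratic deflation is $n-k$, and a complete one exists if and only if $n=k+r$.
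\end{itemize}
\end{corollary}

\begin{proof}
In (a) all $b_j\le1$, and $g_{\max}\ge1$ if $\ell\geq1$. For $\rho=g_{\max}$ each term in the inner maximum of \eqref{eq:e} is therefore at most $h-(h-1)=1$, and it has the parity of $b$. Hence $e(g_{\max})=N\bmod2$, and Theorem~\ref{thm:main}(a) applies. In (b) we have $k_\infty=s_\infty=\delta=0$, $k_0=k$ and $s_0=n-r-k$, and Theorem~\ref{thm:main}(c) applies.
\end{proof}

Thus, for $M>0$, the quadratic polynomial of \cite{AMT} has the least possible size if the signs must be kept. If they may change and the negative real eigenvalues are geometrically simple, at most one of its $n-k-r$ zero eigenvalues has to stay.

\begin{remark}
Let $H$ and $\wh H$ be the pencils \eqref{eq:H} of $P$ and of a quadratic deflation $\wh P$. By Theorem~\ref{thm:pencil} they have the same size and the same Jordan blocks, so they are strictly equivalent. Hermitian pencils with nonsingular leading coefficients are congruent exactly when their blocks and signs agree \cite{LR05}. Hence $\wh P$ is sign-preserving if and only if $\wh H=X^*HX$ for a constant nonsingular matrix $X$.
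\end{remark}

\begin{remark}
The proofs of Theorem~\ref{thm:main}(a) and (b) apply without change to any subcollection of the finite nonzero blocks of $P$ that is closed under conjugation, with $N$, $g_{\max}$ and the $b_j$ computed from that subcollection. In particular, the purely imaginary eigenvalues can be deflated together with $0$ and $\infty$. This replaces $N$ by $N-2u$ and does not affect $e(\rho)$.
\end{remark}

\subsection{Computational methods}

The constructions in Theorem~\ref{thm:main} use the Jordan blocks of $P$. Under the hypothesis of Corollary~\ref{cor:compare}(a), no eigenvalue has to be computed.

\begin{algorithm}\label{alg}
Deflation of $0$, $\infty$ and the purely imaginary eigenvalues of a damped system whose negative real eigenvalues are geometrically simple.
\begin{itemize}
\item[1.] Compute the monic invariant polynomials $\phi_1\mid\dots\mid\phi_n$ of $P$.
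\item[2.] Put $p_i(\lam):=\phi_i(\lam)/\gcd(\phi_i(\lam),\phi_i(-\lam))$, and discard the constant $p_i$.
\item[3.] For each remaining $p_i$, compute the expansion \eqref{eq:routh}. Form the chain \eqref{eq:params} with one damper, $z=\deg p_i\bmod2$ and $w=0$.
\item[4.] Return the direct sum of these chains.
\end{itemize}
\end{algorithm}

Each $\phi_i$ is real and has no zero in the open right half plane, so Step~2 removes exactly its zeros on the imaginary axis. There remain $g_{\max}$ Hurwitz polynomials, and only the last one can have a real zero. All the others have even degree. By Lemma~\ref{lem:chain}, the output has exactly the blocks of $P$ in the open left half plane, together with one simple zero eigenvalue if $N$ is odd. The algorithm uses finitely many rational operations and zero tests. It is meant for exact arithmetic. In floating point arithmetic the pencil \eqref{eq:H} is the more natural tool.

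\subsection{Examples}

\begin{example}
For the polynomial $p$ of Example~\ref{ex:intro}, the expansion \eqref{eq:routh} has the coefficients $(c_1,\dots,c_4)=(\frac16,\frac6{11},\frac{11}{12},\frac{12}{11})$. The system $\wh P$ given there is $12$ times the output of Algorithm~\ref{alg}.

In \cite[Examples~20 and~21]{AMT} the reported nonzero eigenvalues are distinct, with $N=8$ and $N=6$. The quadratic polynomials of \cite[Theorem~11]{AMT} for these examples have sizes $5$ and $4$, and each retains two zero eigenvalues. Corollary~\ref{cor:compare}(a) gives complete deflations of sizes $4$ and $3$ with one damper.
\end{example}

\begin{example}
The damped systems
\[
P^{(1)}(\lam)=\diag(\lam^2+2\lam,\ \lam+1),\qquad P^{(2)}(\lam)=\diag(\lam^2+\lam,\ \lam+2)
\]
both have singular $M$ and $K$ and the simple eigenvalues $0,-1,-2,\infty$. The scalar polynomial $(\lam+1)(\lam+2)$ is a complete deflation of both. For $P^{(1)}$ we have $s_0=s_\infty=\delta=1$, and this deflation preserves the signs. Since $P^{(2)}(-\frac32)>0$, we have $\delta=0$ for $P^{(2)}$, and no smaller system preserves its signs. For $P(\lam)=\lam(\lam+1)I_n$ we have $N=b_1=b=e_*=n$, so no smaller quadratic deflation exists even if the signs may change.
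\end{example}

\begin{example}
The bound $\lfloor\frac32\rank D\rfloor$ in Theorem~\ref{thm:main}(b) is sharp for every damping rank $m\ge1$. Let $P$ be the direct sum of $m$ chains with one damper each, obtained from Lemma~\ref{lem:chain} with $q=\lam(\lam+1)(\lam+2)(\lam+3)$. If $m$ is odd, replace one of them by the chain with $q=(\lam+1)(\lam+2)$. Then $M>0$, $\rank D=g_{\max}=m$, and $N=b=2\lfloor3m/2\rfloor$. Formula \eqref{eq:e} gives
\[
e(\rho)=\max\{0,\ N-2\rho\}\qquad(\rho\ge m).
\]
So a complete deflation exists, and it needs $\lfloor3m/2\rfloor$ dampers. With $m$ dampers no zero eigenvalue can be removed, since $e(m)=2\lfloor m/2\rfloor$ is the multiplicity of $0$ in $P$. Up to $\lfloor3m/2\rfloor$, each additional damper removes two of them.
\end{example}

\section{Conclusion}

For regular quadratic matrix polynomials with positive semidefinite coefficients, the eigenvalues $0$ and $\infty$ can always be deflated together by a Hermitian pencil with dissipative Hamiltonian structure. Within the class of damped mass-spring systems the extent of deflation is limited, and we have determined the limits exactly. They are given by the numbers of real Jordan blocks of odd size and the permitted damping rank or, if the signs are kept, by the inertia of $P(t)$ on the negative real axis. Both results follow from the fact that Jordan blocks and signs can always be reproduced by decoupled chains with one damper each and undamped scalar systems. It remains open whether the optimal quadratic deflations can be computed by a backward stable method.

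\end{document}
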